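# Accelerated Rates Are Optimal for Least Squares and Sparse Recovery with Limited Memory or Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that least squares requires $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes over the data, or rounds of communication, when only the number of stored or transmitted bits is limited. The bounds are unconditional. They allow arbitrary randomized computation and assume a worst-case order or partition of the data.

First, consider $n$ variables and condition number $\kappa$. No $k$-round protocol improves the contraction factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of Chebyshev iteration unless it sends about $n^2/((k+\sqrt\kappa)^2\log n)$ bits.

Second, consider recovery of an $s$-sparse vector under the restricted eigenvalue assumption of the accelerated homotopy method. Fix the restricted condition number $\kappa\ge4$ and a small $\epsilon$, and let $s$ exceed a suitable power of $\log n$. Up to polylogarithmic factors in the budget, the round complexity is $\Theta(\sqrt\kappa\log(1/\epsilon))$ for every budget between $n$ and $ns$ bits, and it drops to one above $ns$ bits.

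## 1. Introduction

This paper concerns the recovery of a vector $\bar x\in\mathbb R^n$ with at most $s$ nonzero entries from $A\in\mathbb R^{m\times n}$ and $b=A\bar x$. The goal is an estimate $\hat x$ with

$$\|\hat x-\bar x\|_2\le\epsilon\|\bar x\|_2. \tag{1}$$

For $s=n$ this is a least-squares problem. For $s\ll n$, the usual approach is to solve the $\ell_1$-regularized least-squares ($\ell_1$-LS) problem

$$\underset{x}{\text{minimize}}\quad \tfrac12\|Ax-b\|_2^2+\lambda\|x\|_1 \tag{2}$$

with a small $\lambda$.

Let $\rho_+(A,j)$ and $\rho_-(A,j)$ be the largest and smallest values of $\|Ax\|_2^2$ over $j$-sparse unit vectors. We write $\mathcal C(n,s,\kappa)$ for the class of instances with $\|\bar x\|_0\le s$ and

$$0<\rho_+(A,s')\le\kappa\,\rho_-(A,s'),\qquad s'=\lceil1100\kappa\rceil s. \tag{3}$$

These instances satisfy Assumption 1 of Lin & Xiao (2014) for every $\lambda>0$, with their parameters $\gamma=\gamma_{\rm inc}=2$, $\delta'=0.2$ and $\tilde s=\lfloor360\kappa s\rfloor+1$. For $s=n$, condition (3) says that $A^TA$ has condition number at most $\kappa$.

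On this class, the homotopy method of Xiao & Zhang (2013) takes $\widetilde O(\kappa\log(1/\epsilon))$ steps. The accelerated homotopy method of Lin & Xiao (2014) takes $\widetilde O(\sqrt\kappa\log(1/\epsilon))$ steps. Here $\widetilde O$ hides logarithms of $\kappa$ and $s$. Each step scans the data a constant number of times and keeps $O(n)$ numbers.

An algorithm could do much more during a scan. It could build a preconditioner, maintain a sketch, screen features, or solve a subproblem exactly. We ask whether any such method can reduce the number of scans, and how much memory it would need.

Known lower bounds do not answer this question. Oracle bounds limit the algorithm to gradients or matrix-vector products (Nemirovski & Yudin, 1983; Woodworth et al., 2018; Braverman et al., 2020). The closest result is that of Arjevani & Shamir (2015). They prove the accelerated round bound for distributed quadratics under a structural restriction on the vectors that machines may form; see also Scaman et al. (2017). For unrestricted messages they prove a quadratic communication bound, but only for one round.

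The quadratic space bounds of Clarkson & Woodruff (2009) and Dagan et al. (2019) are likewise for one pass. Ghadiri et al. (2024) bound total communication, and Mai et al. (2023) bound the size of a single sketch for sparse regression. Classical pointer chasing (Nisan & Wigderson, 1993; Yehudayoff, 2020) does give round bounds. However, its whole input fits in $O(n\log n)$ bits, about the size of one gradient.

Our first contribution is a multi-round bound with no structural restriction (Theorem 1). It has exactly the contraction factor of Chebyshev iteration. It holds up to $s^2$ bits, divided by a logarithm and a polynomial in $\sqrt\kappa$ and the number of rounds. In particular, take $s=n$, fix $a>0$, and suppose $\sqrt\kappa\log(1/\epsilon)\le n^{a/4}$. For $\kappa\ge4$, small $\epsilon$ and large $n$, every algorithm with $n^{2-a}$ bits of memory then needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes.

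Our second contribution raises the budget from $s^2$ to $ns$ (Theorem 2). The construction exploits the fact that (3) constrains only sparse directions. The budget loses a factor exponential in the number of rounds, which is polylogarithmic for fixed $\kappa$ and $\epsilon$. In that regime the threshold $ns$ is tight up to polylogarithmic factors (Corollary 2). Since the hard instances can be given $m=O(\kappa s\log n)$ rows, beating the accelerated rate then takes nearly as many bits as $A$ has entries.

## 2. A lower bound for strongly convex least squares

Two machines share the data. In a *row split*, each holds some rows of $(A,b)$. In a *column split*, each holds some columns of $A$, and both know $b$.

In each round, both machines simultaneously broadcast a message. A message may be any measurable function of the sender's data, the earlier messages, and a shared random string. The estimate $\hat x$ is any function of the transcript, $b$, and the random string. The protocol *uses $C$ bits* if it has at most $2^C$ possible transcripts for each random string. Local computation is free and exact. A coordinator may be added at no cost, because its replies are functions of the transcript.

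A *$p$-pass algorithm with memory $M$* reads the rows, or the columns, $p$ times in a fixed order. It carries at most $M$ bits from one item to the next and computes its output from its final state. Random bits are free. If the first machine's items come first, such an algorithm gives a protocol with $2p$ rounds and $2pM$ bits.

For a protocol with $k$ rounds, put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad K=k+\lceil\sqrt\kappa\,\rceil .$$

**Theorem 1.** *Let $\kappa>1$, $k\ge0$ and $2\le s\le n$. For either kind of split, there is a distribution on $\mathcal C(n,s,\kappa)$ with the following properties. The matrix $A$ is square, and $A^TA$ has condition number at most $\kappa$. Every $k$-round protocol using $C$ bits, where*

$$C+K\le10^{-7}\,\frac{s^2}{K^2\log_2s}, \tag{4}$$

*satisfies $\|\hat x-\bar x\|_2\ge\frac12q^{k+1}\|\bar x\|_2$ with probability at least $0.9$.*

In a row split, Chebyshev iteration attains relative error $2q^k$ in exact arithmetic by sending $n$ numbers per machine and round. The theorem shows that nearly quadratic communication cannot improve the base $q$.

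The hard instance is

$$x_0=e_1,\qquad x_t-qR_tx_{t-1}=0\quad(1\le t\le K), \tag{5}$$

where the $R_t$ are independent uniformly random rotations of $\mathbb R^d$. One machine holds the odd rotations and the other holds the even ones. The alternating split comes from Arjevani & Shamir (2015). As in proofs for pointer chasing, we reveal one link of the chain after each round.

The difficulty is that a message may describe a rotation on a large subspace, so the next vector in the chain need not be close to uniform in total variation. We instead measure how much of its second moment is concentrated. For a positive semidefinite $d\times d$ matrix $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, define

$$\psi(\Sigma)=\sum_i\Big(\lambda_i-\frac4d\Big)_+=\max_P\Big\{\operatorname{tr}(P\Sigma)-\frac4d\operatorname{rank}P\Big\}, \tag{6}$$

where $P$ ranges over orthogonal projections.

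**Lemma 1.** *Let $d\ge8$, and let $v$ be a random unit vector with $\mathbf E[vv^T]=\Sigma$. Let $R\in SO(d)$ be independent of $v$, with Kullback–Leibler divergence $D$ from Haar measure. Put $\Sigma'(u)=\mathbf E[Ruu^TR^T]$. Then*

$$\mathbf E\,\psi(\Sigma'(v))\le\psi(\Sigma)+\frac{5000\,(D+1)\lceil\log_2d\rceil}{d^2}.$$

The coefficient of $\psi(\Sigma)$ is exactly one, so the losses along the chain only add up. All proofs are in the appendix.

## 3. A lower bound for sparse recovery

The instance (5) has a known support and only $O(s^2)$ relevant entries. To go beyond $s^2$ bits, the support must also be hard to find.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\kappa\ge4$, $k\ge0$ and $n\ge2$, and suppose that*

$$\Delta:=(K\log_2n)^{c(k+1)}\le s\le n .$$

*For either kind of split, there is a distribution on $\mathcal C(n,s,\kappa)$ under which every $k$-round protocol using at most $ns/\Delta$ bits satisfies*

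$$\|\hat x-\bar x\|_2\ge\tfrac13q^{4(k+1)}\|\bar x\|_2$$

*with probability at least $0.9$.*

Each link of the new chain is a compressed sensing problem. The owner of link $t$ holds two Gaussian matrices $X_t^-$ and $X_t^+$, and a hidden sparse vector $y_t$ satisfies

$$X_t^-y_t=v_{t-1},\qquad X_t^+y_t=v_t .$$

Given $v_{t-1}$, the owner can decode $y_t$ and compute $v_t$. The two matrices alone are independent of $y_t$. Hiding a pointer in the correlation between two inputs is an idea used for graph problems by Assadi et al. (2019).

The proof rests on the fact that sparse combinations of Gaussian columns rarely land in a small set. Let $N=hB$, and divide $N$ coordinates into $h$ groups of size $B$. Let $\mathcal Y\subset\mathbb R^N$ be the set of vectors with one nonzero entry in each group, equal to $\pm h^{-1/2}$. Call a $2d\times N$ matrix $X$ *tame* if $\|Xu\|_2^2\le4d\|u\|_2^2$ for all $h$-sparse $u$. Write $\nu$ for standard Gaussian measure.

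**Lemma 2.** *Let $h\le d$ and $1\le|J|\le K$. Let $X=(X_t)_{t\in J}$ be independent standard Gaussian $2d\times N$ matrices. Let $y$ be independent of $X$ and uniform on $\mathcal Y^J$, and write $Xy=(X_ty_t)_{t\in J}$. Let $\beta$ be an integer with $\ln(4K)\le\beta\le h/32$. If $Z\subset\mathbb R^{2d|J|}$ satisfies $\nu(Z)\le\exp(-90Kd\beta/h)$, then*

$$\Pr_X\Big[\text{all }X_t\text{ are tame and }\Pr_y(Xy\in Z)\ge e^{-\beta}\Big]\le\exp(-\beta^3B/h).$$

This lemma plays a role similar to that of the subspace sampling theorem of Klartag & Regev (2011). Its exponent can be of order $Nh$, which permits a union bound over all transcripts.

## 4. Consequences for homotopy continuation

We first restate the lower bounds in terms of passes.

**Corollary 1.** *There are absolute constants $c_0,c'>0$ with the following property. Let $\kappa\ge4$, $\epsilon\le10^{-7}$, $2\le s\le n$ and $T=\sqrt\kappa\ln(1/\epsilon)$. Suppose an algorithm with memory $M\ge1$ achieves (1) with probability $2/3$ on every instance in $\mathcal C(n,s,\kappa)$. It makes more than $T/80$ passes in each of these cases:*

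1. *$M\le c_0s^2/(T^3\log_2s)$.*
2. *$M\le ns/\Delta'$ and $s\ge\Delta'$, where $\Delta'=(T\log_2n)^{c'T}$.*

These bounds also apply to problem (2). Suppose $x$ has at most $\tilde s$ nonzeros outside $\operatorname{supp}(\bar x)$, and the objective has a subgradient at $x$ of $\ell_\infty$ norm at most $\lambda/5$. Then $\|x-\bar x\|_2\le1.4\lambda\sqrt s/\rho_-(A,s')$ (Lin & Xiao, 2014, Lemma 12). Producing such a point for small enough $\lambda$ therefore achieves (1). Thus the accelerated homotopy method is optimal, up to its logarithmic factors, among all algorithms with the memory allowed above.

The hard instances can be made underdetermined. Multiply each machine's rows by a public Gaussian matrix with $O(\kappa s\log n)$ rows. In a column split, use one matrix for all rows. With probability $0.99$, this increases the restricted condition number at level $2s'$ by at most a factor of two, by the subspace embedding bound (Woodruff, 2014) and a union bound over supports. Both of our constructions are well conditioned at level $2s'$, so the new instance lies in $\mathcal C(n,s,2\kappa)$.

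For fixed $\kappa$ and $\epsilon$, the logarithmic factors in the homotopy bound matter. The next proposition supplies upper bounds without them. Its ingredients are standard: Tseng's (2008) method, restarts as in Roulet et al. (2015), an inequality of Oliveira (2013), and sketching.

**Proposition 1.** *Consider a row split of an instance in $\mathcal C(n,s,\kappa)$, with $n\ge2$ and $\epsilon\le1/2$. Suppose the machines know $\mu$ and $r$ such that $\mu\le\rho_-(A,s')\le\rho_+(A,s')\le\kappa\mu$ and $\|\bar x\|_2\le r\le2\|\bar x\|_2$. Then (1) can be achieved in either of two ways:*

1. *deterministically, in $O(\sqrt\kappa\log(1/\epsilon))$ rounds of $O(n\log(2\kappa s))$ bits each;*
2. *with probability $0.99$, in one round of $O(ns\log n\log(n\kappa/\epsilon))$ bits.*

On our hard distributions, $\mu$ and $r$ can be taken to be constants. Providing them does not affect the lower bounds.

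**Corollary 2.** *Fix $\kappa\ge4$ and $\epsilon\le10^{-7}$. There is a constant $c_*=c_*(\kappa,\epsilon)$ such that the following holds for large $n$ and $(\log n)^{c_*}\le s\le n$. In the setting of Proposition 1, the least number of rounds needed to achieve (1) with probability $2/3$ using $C$ bits is*

$$\begin{cases}\Theta\big(\sqrt\kappa\log(1/\epsilon)\big)&\text{if } n(\log n)^2\le C\le ns/(\log n)^{c_*},\\[2pt] 1&\text{if } C\ge ns(\log n)^3.\end{cases}$$

*The constants in $\Theta$ are absolute.*

Two limitations remain. We do not know whether the loss $K^2\log s$ in Theorem 1, or the exponential loss $\Delta$ in Theorem 2, is necessary. Also, our bounds use an adversarial partition and say nothing about randomly ordered data.

## 5. Appendix

Throughout, $\|\cdot\|$ is the Euclidean norm. In the lower bounds we fix the random string, so the protocol is deterministic. We write $\Pi_t$ for its first $t$ rounds and $\Pi$ for the whole transcript, with $\Pi_t=\Pi$ for $t\ge k$.

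Since $\ln(1/q)\ge2/\sqrt\kappa$, we have $q^{2(K-k)}\le e^{-4}$. Hence, for $0<\zeta\le q^2$,

$$\sum_{t=k+1}^K\zeta^t\ge0.98\,\zeta^{k+1}\sum_{t=0}^K\zeta^t . \tag{7}$$

### 5.1. Proof of Lemma 1

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). If $O$ is Haar distributed on $SO(d')$ and $F$ is $\Lambda$-Lipschitz in the Frobenius norm, then

$$\Pr\big(F(O)\ge\bar F+t\big)\le\exp\big(-(d'-2)t^2/(24\Lambda^2)\big),\qquad \bar F=\mathbf EF(O).$$

Integrating the tail gives $\mathbf E\exp\big((d'-2)(F-\bar F)_+^2/(48\Lambda^2)\big)\le2$. Let $\pi$ be a law with divergence $D'$ from Haar measure. For $F\ge0$, the Donsker–Varadhan inequality then gives

$$\mathbf E_\pi F^2\le2\bar F^2+2\mathbf E_\pi(F-\bar F)_+^2\le2\bar F^2+\frac{96\Lambda^2(D'+1)}{d'-2}. \tag{8}$$

Let $\lambda_i$ be the eigenvalues of $\Sigma$, and put $\tau=384(D+1)/d$. We first show that, for each integer $0\le j\le d/2$,

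$$\mathbf E\,\psi(\Sigma'(v))\le\sum_{i\le j}\lambda_i+\tau\lambda_{j+1}. \tag{9}$$

Let $P_u$ be the spectral projection of $\Sigma'(u)$ for eigenvalues above $4/d$, and let $\bar r=\mathbf E\operatorname{rank}P_v$. By independence,

$$\mathbf E\,\psi(\Sigma'(v))=\mathbf E\|P_vRv\|^2-4\bar r/d. \tag{10}$$

Let $W$ be the span of the top $j$ eigenvectors of $\Sigma$, with projection $P_W$, and put $w=v-P_Wv$. Let $P_v'$ project onto the orthogonal complement of $RW$ inside $RW+\operatorname{range}P_v$. Its rank is at most that of $P_v$, and it depends on $R$ only through $R|_W$. Enlarging the range of $P_v$ gives

$$\|P_vRv\|^2\le\|P_Wv\|^2+\|P_v'Rw\|^2. \tag{11}$$

Condition on $R|_W$, and write $R=R_0\operatorname{diag}(I_W,O)$ with $R_0$ fixed. Under Haar measure, $O$ is Haar distributed on $SO(W^\perp)$. Under the actual law, the chain rule shows that its conditional divergence has mean at most $D$. Define

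$$F(O)=\big(\mathbf E_v\|P_v'R_0Ow\|^2\big)^{1/2}.$$

Since $\mathbf E[ww^T]\preceq\lambda_{j+1}I$, this function is $\sqrt{\lambda_{j+1}}$-Lipschitz. Under Haar measure, $R_0Ow$ is uniform on a sphere of radius at most one in $(RW)^\perp$. Therefore $\bar F^2\le\bar r/(d-j)\le2\bar r/d$.

Apply (8) with $d'-2=d-j-2\ge d/4$, and average over $R|_W$. This gives

$$\mathbf E\|P_v'Rw\|^2\le4\bar r/d+\tau\lambda_{j+1}.$$

Together with (10) and (11), this proves (9).

It remains to choose $j$. Put $\ell=\lceil\log_2d\rceil$. We show that $\mathbf E\psi(\Sigma'(v))\le\psi(\Sigma)+13\tau\ell/d$, which implies the lemma. By (6), $\sum_{i\le j}\lambda_i\le\psi(\Sigma)+4j/d$ for every $j$.

If $\tau\le1$, take $j=0$ in (9). Otherwise put $g=\lceil2\tau\rceil\le3\tau$. If $g\ell>d/2$, the claim holds because $\psi\le1$. If $g\ell\le d/2$, there are two cases.

- Suppose $\lambda_{(a+1)g+1}\ge\lambda_{ag+1}/2$ for some integer $0\le a<\ell$. Take $j=ag$. Then $\tau\lambda_{j+1}\le\sum_{i=j+1}^{j+g}\lambda_i$, so the right side of (9) is at most $\psi(\Sigma)+4g\ell/d$.
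- Otherwise $\lambda_{g\ell+1}\le2^{-\ell}\le1/d$. Take $j=g\ell$. The right side of (9) is at most $\psi(\Sigma)+(4g\ell+\tau)/d$. ∎

### 5.2. Proof of Theorem 1

Put $d=\lfloor s/(K+1)\rfloor$. Condition (4) implies $d\ge s/(4K)\ge1000$. Use the system (5) with independent Haar matrices $R_t\in SO(d)$. Fill the remaining coordinates with identity rows and zero right-hand sides.

The matrix has the form $A=I-qU$ with $\|U\|_{\rm op}\le1$. Its singular values lie in $[1-q,1+q]$, and $((1+q)/(1-q))^2=\kappa$. The solution has blocks $\bar x_t=q^tv_t$, where $v_0=e_1$ and $v_t=R_tv_{t-1}$. It is $s$-sparse.

In a row split, the owner of $R_t$ receives the $t$-th block equation. In a column split, it receives the columns of $x_{t-1}$. All other data are fixed and public.

Let $\mathcal F_t=(R_1,\dots,R_t,\Pi_t)$, and define

$$\Psi_t=\mathbf E\,\psi\big(\mathbf E[v_{t+1}v_{t+1}^T\mid\mathcal F_t]\big),\qquad0\le t<K.$$

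Then $\Psi_0=0$. A transcript imposes one condition on each machine's input separately. The two inputs are therefore independent given $\mathcal F_t$.

Fix $1\le t<K$. Call the owner of $R_{t+1}$ Alice and the owner of $R_t$ Bob. Let $\mathcal G$ consist of $\mathcal F_{t-1}$ and Alice's message in round $t$. Conditional independence has three consequences:

- Given $\mathcal G$, the vector $v_t=R_tv_{t-1}$ is independent of $R_{t+1}$.
- The law of $v_t$ given $\mathcal G$ equals its law given $\mathcal F_{t-1}$.
- The law of $R_{t+1}$ given $\mathcal F_t$ equals its law given $\mathcal G$, because $\mathcal F_t$ adds only functions of Bob's input.

Apply Lemma 1 conditionally on $\mathcal G$. The expected divergence is

$$I(R_{t+1};\mathcal F_t)=I(R_{t+1};\Pi_t\mid R_1,\dots,R_t)\le I(R_{t+1};\Pi\mid R_1,\dots,R_t)=:D_t .$$

Hence $\Psi_t\le\Psi_{t-1}+5000(D_t+1)\lceil\log_2d\rceil/d^2$. By the chain rule, $\sum_tD_t\le H(\Pi)\le C$. Summing and using (4), we obtain

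$$\Psi_t\le\frac{5000(C+K)\lceil\log_2d\rceil}{d^2}\le0.016 .$$

For $t>k$, let $u_t$ be the unit vector along the block $\hat x_t$, or $e_1$ if that block is zero. It is determined by $\mathcal F_{t-1}$. So (6) gives $\mathbf E\langle u_t,v_t\rangle^2\le\Psi_{t-1}+4/d\le1/20$. Moreover,

$$\|\hat x-\bar x\|^2\ge\sum_{t=k+1}^Kq^{2t}\big(1-\langle u_t,v_t\rangle^2\big).$$

By Markov's inequality, the right side is at least $\frac12\sum_{t>k}q^{2t}$ with probability at least $0.9$. By (7), this is at least $0.49\,q^{2(k+1)}\|\bar x\|^2$. ∎

### 5.3. Proof of Lemma 2

Put $\delta=\beta/h$. Independently of $X$, draw $m_1=\lceil\delta B\rceil$ batches of *probes* from $\mathcal Y^J$. For each batch, first draw uniform supports $(S_t)_{t\in J}$, and then draw $\beta$ independent sign patterns on them. There are $m_2=m_1\beta$ probes in all. A probe $y$ *hits* if $Xy\in Z$.

Call a coordinate of $S_t$ *old* if it occurred in component $t$ of an earlier batch. For a given probe, let $W_t\subset\mathbb R^{S_t}$ be spanned by the old coordinate vectors and the $t$-th components of the earlier probes in the same batch. Call the array of probes *spread* if

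- every support $S_t$ has at most $4\beta$ old coordinates, and
- every probe satisfies $\|P_{W_t}y_t\|^2\le16\delta$ for all $t$.

We first bound the probability that one step violates these conditions. At most $m_1-1\le\delta B$ coordinates of each group were used earlier. The number of old coordinates in $S_t$ is thus a sum of independent indicators with total mean at most $\beta$. It exceeds $4\beta$ with probability at most $e^{(e-1)\beta-4\beta}\le e^{-2\beta}$.

If it does not, then $\dim W_t\le5\beta$. Random signs satisfy $\mathbf Ee^{\langle a,y_t\rangle}\le e^{\|a\|^2/(2h)}$. Averaging over $a\sim N(0,\frac h2P_{W_t})$ gives

$$\mathbf E\exp\big(h\|P_{W_t}y_t\|^2/4\big)\le2^{5\beta/2}.$$

So $\|P_{W_t}y_t\|^2>16\delta$ has probability at most $2^{5\beta/2}e^{-4\beta}\le e^{-2\beta}$. After a union bound over $t$, each step fails with probability at most $Ke^{-2\beta}\le e^{-\beta}/4$.

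Let $\mathcal E$ be the event that all $X_t$ are tame, the array is spread, and every probe hits. We bound $\Pr(\mathcal E)$ in two ways.

*Lower bound.* Fix a tame $X$ with $\Pr_y(Xy\in Z)\ge e^{-\beta}$. At least a fraction $e^{-\beta}/2$ of the supports have conditional hitting probability at least $e^{-\beta}/2$. Given the past, a new batch has such supports and few old coordinates with probability at least $e^{-\beta}/4$. Each of its probes then hits and has small projections with probability at least $e^{-\beta}/4$. Since $e^{-\beta}/4\ge e^{-2\beta}$,

$$\Pr(\mathcal E\mid X)\ge e^{-2\beta(m_1+m_2)}\ge e^{-4\beta m_2}. \tag{12}$$

*Upper bound.* Fix a spread array, and expose $X$ gradually. Before each probe, expose the columns used in earlier batches and the values of the earlier probes in the current batch. Conditionally, the vectors $X_ty_t$ are independent, with laws $N(\mu_t,(1-p_t)I_{2d})$, where

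$$\mu_t=X_tP_{W_t}y_t,\qquad p_t=\|P_{W_t}y_t\|^2\le16\delta\le\tfrac12 .$$

The vector $P_{W_t}y_t$ is supported on $S_t$. Tameness therefore implies $\|\mu_t\|^2\le64d\delta$, which is a condition on the exposed data alone. Under this condition, the density of $X_ty_t$ relative to $\nu$ has second moment

$$(1-p_t^2)^{-d}\exp\big(\|\mu_t\|^2/(1+p_t)\big)\le e^{80d\delta}.$$

By Cauchy–Schwarz, the probe hits with conditional probability at most

$$\nu(Z)^{1/2}e^{40Kd\delta}\le e^{-5Kd\delta}\le e^{-5\beta}.$$

Multiplying over the probes gives $\Pr(\mathcal E)\le e^{-5\beta m_2}$.

Comparing with (12), the event in the lemma has probability at most $e^{-\beta m_2}\le e^{-\beta^3B/h}$. ∎

### 5.4. Proof of Theorem 2

#### 5.4.1. The instance

For a large absolute constant $c_1$, set

$$g=\lceil c_1\kappa^2K\log_2n\rceil,\quad d=\Big\lfloor\frac s{4K}\Big\rfloor,\quad h=\Big\lfloor\frac s{2Kg}\Big\rfloor,\quad B=\Big\lfloor\frac ns\Big\rfloor,\quad N=hB,$$

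$$\Gamma=\lceil180Kd/h\rceil,\qquad a_0=\lfloor h/(64\Gamma^k)\rfloor,\qquad a_\ell=\Gamma^\ell a_0 .$$

Since $\kappa\le K^2$, both $g$ and $\Gamma$ are at most $(K\log_2n)^{O(1)}$. If $c$ is large enough, the assumptions $s\ge\Delta$ and $C\le ns/\Delta$ give

$$h\le d,\quad a_0^2\ge h,\quad a_k\le h/64,\quad C\le a_0^3B/h,\quad 4Ke^{-a_0}+Ke^{-d/32}\le0.01 . \tag{13}$$

Draw the following independently: $v_0,\dots,v_K\sim N(0,I_d)$, uniform $y_1,\dots,y_K\in\mathcal Y$, and standard Gaussian $2d\times N$ matrices $G_1,\dots,G_K$. Define

$$X_t=\begin{pmatrix}X_t^-\\X_t^+\end{pmatrix}=G_t(I-y_ty_t^T)+\begin{pmatrix}v_{t-1}\\v_t\end{pmatrix}y_t^T. \tag{14}$$

Each $X_t$ is standard Gaussian and independent of $y_t$. Machine 1 owns the odd links and machine 2 owns the even links. Both know $v_0$.

Let $E:\mathbb R^N\to\mathbb R^{Ng}$ be the isometry that repeats each entry $g$ times and divides by $\sqrt g$. Put $\sigma=q^2$. The variables are $w_0,\dots,w_K\in\mathbb R^d$ and $u_1,\dots,u_K\in\mathbb R^{Ng}$. The equations are $w_0=v_0/\sqrt d$ and, for $1\le t\le K$,

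$$\frac{X_t^-E^Tu_t}{\sqrt d}-\sigma w_{t-1}=0,\qquad(I-EE^T)u_t=0,\qquad w_t-\sigma\frac{X_t^+E^Tu_t}{\sqrt d}=0 .$$

There are at most $n$ variables, and we pad with identity rows as before. The matrix $X_t$ occurs only in the rows of link $t$ and the columns of $u_t$, so both splits are available. The solution $\bar x$ has blocks

$$w_t=\sigma^{2t}v_t/\sqrt d,\qquad u_t=\sigma^{2t-1}Ey_t .$$

It has at most $(K+1)d+Khg\le s$ nonzero entries.

#### 5.4.2. Restricted eigenvalues

Put $\xi=q(1-q)/2$. Then $1/(5\sqrt\kappa)\le\xi\le1/8$ and $\sigma+2\xi=q$. Let $\mathcal R$ be the event that

$$\Big|\,d^{-1/2}\|X_t^\pm E^Tu\|-\|E^Tu\|\,\Big|\le\xi\|u\|\quad\text{for all }t\text{ and all }2s'\text{-sparse }u. \tag{15}$$

We use the matrix deviation inequality (Liaw et al., 2017). Let $G$ be standard Gaussian with $d$ rows, and let $\mathcal T$ be a subset of the unit ball with Gaussian width $\omega(\mathcal T)$. With probability at least $1-2e^{-a^2}$,

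$$\sup_{x\in\mathcal T}\big|\,\|Gx\|-\sqrt d\|x\|\,\big|\le O(\omega(\mathcal T)+a).$$

Take $\mathcal T$ to be the set of vectors $E^Tu$ with $u$ a $2s'$-sparse unit vector. These satisfy $\|E^Tu\|_1\le\sqrt{2s'/g}$, so

$$\omega(\mathcal T)^2=O(s'\log n/g)=O\big(d/(c_1\kappa)\big).$$

Let $a$ be a small multiple of $\xi\sqrt d$. Choosing first $c_1$ and then $c$ large gives $\Pr(\mathcal R)\ge0.99$.

Write $A=A_0-\sigma A_1$, where $A_1$ collects the terms multiplied by $\sigma$. On $\mathcal R$, every $2s'$-sparse $x$ satisfies

$$(1-\xi)\|x\|\le\|A_0x\|\le(1+\xi)\|x\|,\qquad\|A_1x\|\le(1+\xi)\|x\|.$$

Hence $(1-q)\|x\|\le\|Ax\|\le(1+q)\|x\|$, and the instance belongs to $\mathcal C(n,s,\kappa)$.

Now apply (15) to $u=Ey$ with $y$ an $h$-sparse vector. This shows that, on $\mathcal R$, every $X_t$ is tame and every $\|v_t\|/\sqrt d$ lies in $[1-\xi,1+\xi]$. In particular,

$$\|\bar x\|^2\le3\sum_{t=0}^K\sigma^{4t}. \tag{16}$$

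#### 5.4.3. Induction over rounds

For $0\le\ell\le k$, put

$$\mathcal H_\ell=(v_0,\dots,v_\ell,X_1,\dots,X_\ell),\qquad V_\ell=(v_{\ell+1},\dots,v_K).$$

The vector $V_\ell$ is standard Gaussian and independent of $\mathcal H_\ell$. Given both, the two machines' inputs are independent.

Let $\pi$ be an $\ell$-round transcript. Say that machine $i$ is *consistent* with $\pi$ if it sends its own messages in $\pi$ when it receives the other machine's messages in $\pi$. Let $f_i^\ell(\pi,\mathcal H_\ell,V_\ell)$ be the conditional probability of this event, and let $\bar f_i^\ell(\pi,\mathcal H_\ell)$ be its average over $V_\ell$. Define

$$\Lambda_i^\ell=f_i^\ell/\bar f_i^\ell,$$

with $0/0=0$. In probability statements, $\Lambda_i^\ell$ is evaluated at $\pi=\Pi_\ell$. Note that $\Lambda_i^0=1$.

We claim that, for $1\le\ell\le k$ and $i\in\{1,2\}$,

$$\Pr\big(\mathcal R,\ \Lambda_{3-i}^{\ell-1}\le e^{a_{\ell-1}},\ \Lambda_i^\ell>e^{a_\ell}\big)\le2e^{-a_0}. \tag{17}$$

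Let $Q$ be a modified experiment in which the other machine's links $t\ge\ell$ are generated by (14) from an independent copy of $V_{\ell-1}$. Consider the tuple consisting of $\mathcal H_{\ell-1}$, $V_{\ell-1}$, $\Pi_{\ell-1}$, and the pairs $(X_t,y_t)$ with $t\ge\ell$ that belong to machine $i$.

Given the rest of this tuple, the true probability of $\Pi_{\ell-1}=\pi$ is $f_{3-i}^{\ell-1}$ times the indicator that machine $i$ is consistent with $\pi$. Under $Q$, the factor $f_{3-i}^{\ell-1}$ is replaced by $\bar f_{3-i}^{\ell-1}$. The true law of the tuple therefore has density $\Lambda_{3-i}^{\ell-1}$ with respect to its law under $Q$.

The tuple determines $\Lambda_i^\ell$. Indeed, it determines machine $i$'s message in round $\ell$, and $\Lambda_i^\ell$ involves neither the other machine's matrices nor its last message.

Let $J$ be the set of links $t>\ell$ owned by machine $i$. It is nonempty because $K\ge k+2$. Under $Q$, the ingredients $(G_t,y_t,v_{t-1},v_t)$ of a link $t\in J$ are used in no other link. Thus $X=(X_t)_{t\in J}$ is standard Gaussian and independent of the other data held by the machines. Also, $y=(y_t)_{t\in J}$ is independent of all their data, and hence of the transcript.

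Condition on $\mathcal H_{\ell-1}$, and also on $X_\ell$ if machine $i$ owns it. For each $\pi$, the ratio $\Lambda_i^\ell$ is now a fixed function of $(v_{t-1},v_t)_{t\in J}=Xy$, with Gaussian mean at most one. By Markov's inequality, the set $Z_\pi$ on which it exceeds $e^{a_\ell}$ satisfies $\nu(Z_\pi)\le e^{-a_\ell}$.

Apply Lemma 2 with $\beta=2a_{\ell-1}$. Its hypotheses hold by (13) and the choice of $\Gamma$. A union bound over the at most $2^C$ transcripts gives

$$Q\big(X_t\text{ tame for all }t\in J,\ \Lambda_i^\ell>e^{a_\ell}\big)\le2^Ce^{-\beta^3B/h}+e^{-\beta}\le2e^{-\beta}.$$

The last step uses $\beta^3B/h\ge C+\beta$, which follows from (13). On the event in (17), the density $\Lambda_{3-i}^{\ell-1}$ is at most $e^{a_{\ell-1}}$. Multiplying by this bound proves (17).

Summing (17) over $i$ and $\ell$, we obtain

$$\Pr\big(\mathcal R,\ \Lambda_1^k\Lambda_2^k>e^{2a_k}\big)\le4ke^{-a_0}. \tag{18}$$

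#### 5.4.4. The final error

Let $Q_0$ be the experiment in which each machine's links $t>k$ are generated from its own independent copy of $V_k$. The true law of $(\mathcal H_k,V_k,\Pi)$ has density $\Lambda_1^k\Lambda_2^k$ with respect to its law under $Q_0$.

Put $\hat v_t=\sqrt d\,\sigma^{-2t}\hat w_t$, where $\hat w_t$ is the corresponding block of $\hat x$. Under $Q_0$, the output is independent of $V_k$. Among balls of a given radius, the centered one has the largest Gaussian measure. So, for $t>k$,

$$Q_0\big(\|\hat v_t-v_t\|^2\le d/2\big)\le\Pr(\chi_d^2\le d/2)\le e^{-d/16}.$$

Combining this with (18) and (13) gives

$$\Pr\big(\mathcal R,\ \|\hat v_t-v_t\|^2\le d/2\text{ for some }t>k\big)\le4ke^{-a_0}+Ke^{2a_k-d/16}\le0.01 .$$

On the rest of $\mathcal R$, inequalities (7) and (16) yield

$$\|\hat x-\bar x\|^2\ge\frac12\sum_{t>k}\sigma^{4t}\ge\frac{0.49}{3}\,\sigma^{4(k+1)}\|\bar x\|^2\ge\frac19\,q^{8(k+1)}\|\bar x\|^2 .$$

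The distribution conditioned on $\mathcal R$ proves the theorem. ∎

### 5.5. Proof of Proposition 1

Put $L=\kappa\mu$ and $f(x)=\frac12\|Ax-b\|^2$.

*Part 1.* For $u\ne0$, average $s'$ independent copies of $\|u\|_1\operatorname{sgn}(u_j)e_j$, where $j$ is drawn with probability $|u_j|/\|u\|_1$. Apply the restricted eigenvalue bounds to this average and take expectations. This gives Oliveira's inequality and its upper counterpart:

$$\mu\|u\|^2-\frac{L\|u\|_1^2}{s'-1}\le\|Au\|^2\le L\|u\|^2+\frac{L\|u\|_1^2}{s'-1}. \tag{19}$$

Suppose $x^{(0)}$ is $s$-sparse and $\|x^{(0)}-\bar x\|\le r$. The ball $\mathcal K=\{x:\|x-x^{(0)}\|_1\le\sqrt{2s}\,r\}$ contains $\bar x$. For $u\in\mathcal K-\mathcal K$, the error term in (19) is at most $\delta=\mu r^2/128$.

Starting from $z^{(0)}=x^{(0)}$, run $\ell=\lceil10\sqrt\kappa\,\rceil$ steps of the following method, with $\theta_j=2/(j+2)$:

$$\begin{aligned}y^{(j)}&=(1-\theta_j)x^{(j)}+\theta_jz^{(j)},\\ z^{(j+1)}&=\operatorname{proj}_{\mathcal K}\big(z^{(j)}-g^{(j)}/(\theta_jL)\big),\\ x^{(j+1)}&=(1-\theta_j)x^{(j)}+\theta_jz^{(j+1)}.\end{aligned}$$

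Here $g^{(j)}$ approximates $\nabla f(y^{(j)})$ to within $\delta/((\ell+1)\sqrt{8s}\,r)$ in each coordinate. Each machine's partial gradient has entries at most $L\sqrt{8s}\,r$ in absolute value. So $O(\log(2\kappa s))$ bits per entry suffice.

Use the upper bound in (19), convexity of $f$, optimality of the projection, and $f(\bar x)=0$. They give

$$f(x^{(j+1)})\le(1-\theta_j)f(x^{(j)})+\frac{\theta_j^2L}2\Big(\|z^{(j)}-\bar x\|^2-\|z^{(j+1)}-\bar x\|^2\Big)+\theta_j^2\delta .$$

Half of the last term comes from (19) and half from rounding. Dividing by $\theta_j^2$ and summing gives $f(x^{(\ell)})\le(2Lr^2+4\ell\delta)/(\ell+1)^2$. The lower bound in (19) then gives

$$\mu\|x^{(\ell)}-\bar x\|^2\le2f(x^{(\ell)})+\delta\le\mu r^2/16 .$$

Keeping the $s$ largest entries of $x^{(\ell)}$ at most doubles the error, so we may restart with $r/2$. Starting from zero, $\lceil\log_2(2/\epsilon)\rceil$ stages suffice.

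*Part 2.* Let $S$ be a shared normalized Gaussian matrix with $m_0=O(s\log n)$ rows. With probability $0.99$, it preserves $\|Ax\|$ within a factor of two for all $2s$-sparse $x$, and does the same for each machine's part of $A$.

Each machine sends its contributions to $SA$ and $Sb$, rounded to multiples of $\zeta\sqrt L$ and $\zeta\sqrt L\,r$ respectively. Let $\hat x$ minimize the rounded residual over $s$-sparse vectors of norm at most $r$. Rounding changes each such residual by $O(\zeta\sqrt{Lm_0s}\,r)$. Hence $\|\hat x-\bar x\|=O(\zeta\sqrt{\kappa m_0s}\,r)$. Take $\zeta$ to be a small multiple of $\epsilon/\sqrt{\kappa m_0s}$. ∎

### 5.6. Proofs of Corollaries 1 and 2

For $\kappa\ge4$ we have $\ln(1/q)\le4/\sqrt\kappa$. Let $T=\sqrt\kappa\ln(1/\epsilon)$, and suppose $k\le T/40$ and $\epsilon\le10^{-7}$. Then $K\le T$, and

$$\tfrac12q^{k+1}\ge\tfrac13q^{4(k+1)}\ge\tfrac13e^{-8}\epsilon^{0.4}>\epsilon .$$

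An algorithm with $p\le T/80$ passes gives a protocol with $k=2p\le T/40$ rounds and at most $TM$ bits. For small $c_0$ and large $c'$, Theorem 1 applies in the first case of Corollary 1 and Theorem 2 applies in the second. The algorithm then fails with probability at least $0.9$ on the hard distribution. This proves Corollary 1.

For fixed $\kappa$ and $\epsilon$ and $k=\lfloor T/40\rfloor$, the factor $\Delta$ is at most a fixed power of $\log n$. Theorem 2 therefore gives the lower bound in Corollary 2, and Proposition 1 gives both upper bounds. Zero rounds do not suffice, by Theorem 2 with $k=0$. ∎
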